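\documentclass{article}
\usepackage[english]{babel}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[square]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\title{\bfseries Optimal reinsurance under fixed cost and exponential preferences: a pathwise proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An insurer with exponential utility of terminal wealth may sign a proportional reinsurance contract at any stopping time, against a fixed cost. Brachetta and Ceci proved that it is optimal to sign either at once or never, and computed the value function and the critical cost. We give a short proof of their theorem under the same assumptions: a diffusion surplus with constant coefficients, a constant positive interest rate, and a reinsurer's net profit smaller than the product of risk aversion and variance rate. After an exponential martingale is factored out, the problem can be solved path by path, because the amount that the insurer would pay for the contract decreases with time. No Hamilton-Jacobi-Bellman equation, variational inequality or verification theorem is needed.
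\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal Reinsurance; Fixed Cost; Optimal Stopping; Exponential Martingale.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91G05, 60G40, 60G44.

\section{Introduction}

A reinsurance treaty moves part of an insurer's losses to another company in return for a premium. If signing the treaty also has a fixed cost, the insurer has two decisions to take: how much risk to retain, and when to sign, if ever. The first is a control problem and the second is a stopping problem.

Fixed costs were studied by \citet{EY}, together with an implementation delay, and by \citet{LZY}, for the ruin probability. More recently \citet{FFT} took capital injections as the criterion. The present paper concerns the result of \citet{BC}, who maximize the expected exponential utility of terminal wealth in the diffusion approximation of the Cram\'er-Lundberg model, with a constant interest rate $R>0$. They assume $q<\eta\sigma_0^2$, where $q$ is the reinsurer's net profit, $\eta$ the risk aversion and $\sigma_0$ the volatility. Their main theorem (Theorem 6.1; we use the numbering of the arXiv version) gives an explicit critical cost $K^*$. If the fixed cost $K$ is at least $K^*$, it is optimal never to sign. Otherwise there is a date $t^*$ such that an insurer who starts no later than $t^*$ signs immediately, and one who starts later never signs.

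The original proof, which is the only one we know of, solves the problem without fixed cost by a Hamilton-Jacobi-Bellman equation and then reduces the mixed problem to a stopping problem whose reward is discontinuous at maturity. This calls for a dedicated verification theorem, uniform integrability estimates and a study of the continuation region in three parameter regimes. \citet{WCCW} also use variational inequalities for a related problem with exponential utility, in which a running cost is paid to enlarge the set of controls.

Our proof consists of one identity and one inequality. The identity writes the exponential loss of any strategy as a positive random variable of mean one, times a decreasing function of a discounted net benefit that contains no stochastic integral. The inequality bounds this benefit on every path by $(k(t)-K)^+$, where $t$ is the starting time and $k(t)$ is the indifference price of the contract. The bound is attained by signing at once or never. Thus retention and timing are optimized together, and the two constants of the theorem are $K^*=k(0)$ and $t^*=k^{-1}(K)$. Beyond the definition of the model, the only fact from stochastic calculus that the proof uses is that the stochastic exponential of a bounded integrand has mean one.

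Factoring out a stochastic exponential is a known device. It underlies the martingale method of \citet[Section 2]{HIM}, and \citet{SST} used it to show that deterministic liquidation strategies are optimal under exponential utility. The theorem and its formulas are due to \citet{BC}, and $K-k(t)$ is their function $H(t)$ divided by $\eta e^{R(T-t)}$. Our contribution is to apply the factorization to the whole strategy, signing time included, and to observe that $k$ is monotone, although $H$ need not be. The first point removes the verification arguments and the second removes the case analysis.

Section \ref{sec:form} sets up the model. The identity is proved in Section \ref{sec:red} and the inequality in Section \ref{sec:path}. Section \ref{sec:sol} deduces the theorem, comments on it, and recovers the solutions of the two auxiliary problems of \citet{BC}.

\section{Problem formulation}\label{sec:form}

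\subsection{Model formulation}

Fix a horizon $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb P,\mathbb F)$ which satisfies the usual conditions and carries an $\mathbb F$-Brownian motion $W$. The parameters are the interest rate $R>0$, the volatility $\sigma_0>0$, the fixed cost $K>0$, and the net profits $p$ of the insurer and $q$ of the reinsurer, with $0<p<q$.

\begin{Definition}[Admissible strategies]
For $t\in[0,T]$, the set $\mathcal A_t$ consists of the pairs $\alpha=(\tau,u)$, where the signing time $\tau$ is an $\mathbb F$-stopping time with values in $[t,T]$ and the retention level $u=\{u_s\}_{s\in[\tau,T]}$ is predictable with values in $[0,1]$. On $\{\tau=T\}$ no contract is signed and no cost is paid. The strategy that never signs is written $(T,1)$.
\end{Definition}

Until the contract is signed the whole risk is retained. Accordingly, in all integrals we set $u_s=1$ for $s\in[t,\tau]$, which gives a predictable process on $[t,T]$. Starting from $x\in\mathbb R$ at time $t$, the wealth follows
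\[
dX_s=\bigl(RX_s+p-q(1-u_s)\bigr)\,ds+\sigma_0u_s\,dW_s ,
\]
except that it drops by $K$ at time $\tau$ if $\tau<T$. Its terminal value is therefore
\begin{equation}\label{wealth}
\begin{split}
X_T^{\alpha,t,x}={}&xe^{R(T-t)}-Ke^{R(T-\tau)}I_{\{\tau<T\}}\\
&+\int_t^Te^{R(T-s)}\bigl(p-q(1-u_s)\bigr)\,ds+\sigma_0\int_t^Te^{R(T-s)}u_s\,dW_s .
\end{split}
\end{equation}
We write $X^{t,x}$ for the wealth under $(T,1)$.

\subsection{The utility maximization problem}

The insurer's utility is $1-e^{-\eta x}$ with $\eta>0$, so the quantity to be found is
\begin{equation}\label{V}
V(t,x)=\inf_{\alpha\in\mathcal A_t}\E\bigl[e^{-\eta X_T^{\alpha,t,x}}\bigr],\qquad (t,x)\in[0,T]\times\mathbb R .
\end{equation}
As in \citet[equation (3.3)]{BC}, we assume
\begin{equation}\label{qsmall}
q<\eta\sigma_0^2 .
\end{equation}
Put
\[
a(s)=\eta e^{R(T-s)},\qquad u^*(s)=\frac{q}{\sigma_0^2a(s)}=\frac{q}{\eta\sigma_0^2}e^{-R(T-s)},\qquad s\in[0,T].
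\]
The function $a$ is positive and decreasing, while $u^*$ is increasing and, by \eqref{qsmall}, takes values in $(0,1)$. The solution will be expressed through the explicit functions
\begin{align*}
g(t,x)&=\exp\Bigl(-a(t)x+\int_t^Th(s)\,ds\Bigr), & h(s)&=\tfrac12\sigma_0^2a(s)^2-p\,a(s),\\
\bar V(t,x)&=\exp\Bigl(-a(t)x+\int_t^T\Psi(s)\,ds\Bigr), & \Psi(s)&=(q-p)\,a(s)-\frac{q^2}{2\sigma_0^2}.
\end{align*}

\section{Reduction to a pathwise problem}\label{sec:red}

Define the benefit rate of the retention level $v\in[0,1]$ at time $s$ by
\[
b(s,v)=\tfrac12\sigma_0^2a(s)(1-v^2)-q(1-v).
\]
The first term is the value to the insurer of the variance removed, and the second is the reinsurer's charge for removing it. The discounted net benefit of $\alpha=(\tau,u)\in\mathcal A_t$ is the bounded random variable
\begin{equation}\label{G}
G^\alpha=\int_\tau^Te^{-R(s-t)}b(s,u_s)\,ds-Ke^{-R(\tau-t)}I_{\{\tau<T\}} .
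\end{equation}

We recall a special case of Novikov's criterion \citep[Corollary 3.5.13]{KS}: if $\theta$ is bounded and predictable, then
\begin{equation}\label{exp}
\mathcal E_s(\theta)=\exp\Bigl(\int_t^s\theta_r\,dW_r-\frac12\int_t^s\theta_r^2\,dr\Bigr),\qquad s\in[t,T],
\end{equation}
is a martingale with mean one.

\begin{Lemma}\label{lem:fact}
For every $\alpha\in\mathcal A_t$ there is a random variable $Z^\alpha>0$ with $\E[Z^\alpha]=1$ such that
\begin{equation}\label{fact}
e^{-\eta X_T^{\alpha,t,x}}=Z^\alpha\,g(t,x+G^\alpha).
\end{equation}
In particular, $\E[e^{-\eta X_T^{t,x}}]=g(t,x)$.
\end{Lemma}

\begin{proof}
Take $Z^\alpha=\mathcal E_T(-\sigma_0au)$. By \eqref{wealth},
\[
\begin{split}
-\eta X_T^{\alpha,t,x}-\log Z^\alpha={}&-a(t)x+Ka(\tau)I_{\{\tau<T\}}\\
&+\int_t^T\Bigl[\tfrac12\sigma_0^2a(s)^2u_s^2-p\,a(s)+q\,a(s)(1-u_s)\Bigr]ds .
\end{split}
\]
The bracket equals $h(s)-a(s)b(s,u_s)$, and $b(s,u_s)=b(s,1)=0$ for $s\le\tau$. Since $a(s)=a(t)e^{-R(s-t)}$, the right-hand side is $-a(t)(x+G^\alpha)+\int_t^Th(s)\,ds$. This proves \eqref{fact}. The last claim follows from $G^{(T,1)}=0$.
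\end{proof}

\section{The pathwise problem}\label{sec:path}

Since $g$ is decreasing in $x$, we look for the largest possible value of $G^\alpha$. Substituting $q=\sigma_0^2a(s)u^*(s)$ and completing the square, we get
\begin{equation}\label{square}
b(s,v)=b^*(s)-\tfrac12\sigma_0^2a(s)\bigl(v-u^*(s)\bigr)^2,
\qquad b^*(s):=\tfrac12\sigma_0^2a(s)\bigl(1-u^*(s)\bigr)^2 .
\end{equation}
So $b^*$ is the best benefit rate. Its present value at time $t$ is
\begin{equation}\label{k}
k(t):=\int_t^Te^{-R(s-t)}b^*(s)\,ds=\int_0^{T-t}e^{-Rr}b^*(t+r)\,dr .
\end{equation}

\begin{Lemma}\label{lem:path}
The function $k$ is continuous and strictly decreasing on $[0,T]$, with $k(T)=0$. For every $\alpha\in\mathcal A_t$, on every path,
\[
G^\alpha\le(k(t)-K)^+ .
\]
Equality holds for $\alpha=(t,u^*)$ if $k(t)\ge K$, and for $\alpha=(T,1)$ if $k(t)\le K$.
\end{Lemma}

\begin{proof}
The functions $a$ and $1-u^*$ are continuous, positive and decreasing, hence so is $b^*$. As $t$ grows, the last integral in \eqref{k} has a smaller positive integrand and a shorter range. This gives the first claim. Using $b(s,u_s)\le b^*(s)$ and then $k(\tau)\le k(t)$, we find
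\begin{equation}\label{chain}
G^\alpha\le e^{-R(\tau-t)}\bigl(k(\tau)-K\bigr)I_{\{\tau<T\}}\le(k(t)-K)^+ ,
\end{equation}
where the first step is an equality for $\alpha=(\tau,u^*)$. If $k(t)\ge K$, then $t<T$ and $G^{(t,u^*)}=k(t)-K$. Finally, $G^{(T,1)}=0$.
\end{proof}

\section{Solution to the original problem}\label{sec:sol}

The two lemmas give Theorem 6.1 of \citet{BC}.

\begin{Theorem}\label{main}
In the model of Section \ref{sec:form}, under \eqref{qsmall}, the constant
\[
K^*=-\frac qR(1-e^{-RT})+\frac{q^2}{2\eta\sigma_0^2}Te^{-RT}+\frac{\eta\sigma_0^2}{4R}(e^{RT}-e^{-RT})
\]
is positive, and the following holds for all $(t,x)\in[0,T]\times\mathbb R$.
\begin{enumerate}
\item If $K\ge K^*$, then $V(t,x)=g(t,x)=\E[e^{-\eta X_T^{t,x}}]$ and the strategy $(T,1)$ is optimal.
\item If $K<K^*$, then the equation
\begin{equation}\label{tstar}
\eta\Bigl(\frac qR+K\Bigr)e^{R(T-s)}-\frac{q^2}{2\sigma_0^2}(T-s)-\frac{\eta^2\sigma_0^2}{4R}\bigl(e^{2R(T-s)}-1\bigr)-\frac{\eta q}{R}=0
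\end{equation}
has exactly one solution $s=t^*$ in $[0,T]$. It lies in $(0,T)$, and
\[
V(t,x)=\begin{cases}\bar V(t,x-K), & t\le t^*,\\ g(t,x), & t>t^*.\end{cases}
\]
The strategy $(t,u^*)$ is optimal if $t\le t^*$, and $(T,1)$ is optimal if $t>t^*$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemmas \ref{lem:fact} and \ref{lem:path}, every $\alpha\in\mathcal A_t$ satisfies
\[
\E\bigl[e^{-\eta X_T^{\alpha,t,x}}\bigr]=\E\bigl[Z^\alpha g(t,x+G^\alpha)\bigr]\ge g\bigl(t,x+(k(t)-K)^+\bigr),
\]
with equality for $(t,u^*)$ if $k(t)\ge K$ and for $(T,1)$ if $k(t)\le K$. These strategies are therefore optimal in the respective cases, and
\begin{equation}\label{value}
V(t,x)=g\bigl(t,x+(k(t)-K)^+\bigr).
\end{equation}

It remains to write this out. Expanding the square in $b^*$ gives
\[
ab^*=\tfrac12\sigma_0^2a^2-qa+\frac{q^2}{2\sigma_0^2}=h-\Psi ,
\]
and so
\[
a(t)k(t)=\int_t^T(h-\Psi)(s)\,ds
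=\frac{\eta^2\sigma_0^2}{4R}\bigl(e^{2R(T-t)}-1\bigr)-\frac{\eta q}{R}\bigl(e^{R(T-t)}-1\bigr)+\frac{q^2}{2\sigma_0^2}(T-t).
\]
The first equality says that
\begin{equation}\label{price}
g(t,y+k(t))=\bar V(t,y),\qquad y\in\mathbb R .
\end{equation}
The second shows that $K^*=k(0)$ and that the left-hand side of \eqref{tstar} is $a(s)(K-k(s))$. Now $k$ decreases strictly and continuously from $K^*$ to $0$, so $K^*>0$. If $K\ge K^*$, then $k\le K$ on $[0,T]$, which gives Case 1. If $K<K^*$, then $k=K$ at exactly one point $t^*$, this point lies in $(0,T)$, and $k(t)\ge K$ precisely when $t\le t^*$. Together with \eqref{price} at $y=x-K$, this gives Case 2.
\end{proof}

By \eqref{price}, an insurer at time $t$ is indifferent between receiving the amount $k(t)$ and entering the contract with no fixed cost. Formula \eqref{value} then says that the right to sign at a time of her choice is worth $(k(t)-K)^+$ in cash. Waiting cannot help, because the net gain $k(\tau)-K$ shrinks with time and a positive gain is reduced further by discounting.

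\begin{Remark}
If $k(t)\ne K$, the optimal strategy is unique up to null sets. Indeed, since $Z^\alpha>0$ and $g$ is strictly decreasing in $x$, a strategy is optimal exactly when both steps in \eqref{chain} are equalities almost surely. For $k(t)<K$ the second step forces $\tau=T$. For $k(t)>K$ it forces $\tau=t$, and then the first step and \eqref{square} force $u=u^*$, $ds\otimes d\mathbb P$-a.e.
\end{Remark}

On the way to the theorem, \citet[Section 3 and Theorem 5.2]{BC} solve a pure reinsurance problem and an optimal stopping problem. We did not need them, but their solutions follow from the same formulas.

\begin{Proposition}
Under the assumptions of Theorem \ref{main}, the following holds for all $(t,x)\in[0,T]\times\mathbb R$.
\begin{enumerate}
\item If the contract is already in force at time $t$ and the wealth is $x$, the minimum of $\E[e^{-\eta X_T}]$ over all retention processes is $\bar V(t,x)$, and $u^*$ attains it.
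\item We have
\begin{equation}\label{stop}
V(t,x)=\min_\tau\E\bigl[\bar V(\tau,X_\tau^{t,x}-K)I_{\{\tau<T\}}+e^{-\eta X_T^{t,x}}I_{\{\tau=T\}}\bigr],
\end{equation}
where $\tau$ ranges over the stopping times with values in $[t,T]$, and the signing time of Theorem \ref{main} is a minimizer. The continuation region $\{(t,x)\in(0,T)\times\mathbb R: V(t,x)<\bar V(t,x-K)\}$ is $(0,T)\times\mathbb R$ if $K\ge K^*$, and $(t^*,T)\times\mathbb R$ if $K<K^*$.
\end{enumerate}
\end{Proposition}

\begin{proof}
1. The case $t=T$ is trivial. For $t<T$, this is problem \eqref{V} with initial wealth $x+K$, restricted to $\tau=t$. Then $G^\alpha\le k(t)-K$, with equality for $u^*$. By Lemma \ref{lem:fact} and \eqref{price}, the minimum is $g(t,x+k(t))=\bar V(t,x)$.

2. From $d(a(s)X^{t,x}_s)=a(s)(p\,ds+\sigma_0\,dW_s)$ and \eqref{exp} we get $g(s,X_s^{t,x})=\mathcal E_s(-\sigma_0a)\,g(t,x)$. By \eqref{price}, the random variable in \eqref{stop} thus equals
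\[
g\bigl(\tau,X_\tau^{t,x}+(k(\tau)-K)I_{\{\tau<T\}}\bigr)=\mathcal E_\tau(-\sigma_0a)\,g\bigl(t,x+G^{(\tau,u^*)}\bigr).
\]
The first factor on the right has mean one by optional sampling, so Lemma \ref{lem:path} and \eqref{value} give \eqref{stop} and its minimizer. Finally, \eqref{value} and \eqref{price} show that $V(t,x)<\bar V(t,x-K)$ if and only if $k(t)<K$.
\end{proof}

\end{document}
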